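\documentclass[a4paper,UKenglish,cleveref]{lipics-v2021}
\usepackage{booktabs}
\nolinenumbers
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{A Logarithmic Approximation for Distance-Optimal Multi-Agent Path Finding on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\ccsdesc[500]{Theory of computation~Approximation algorithms analysis}
\keywords{Pebble Motion on Trees, Multi-Agent Path Finding, Coordinated Motion Planning, Approximation Algorithms}

\begin{document}
\maketitle

\begin{abstract}
Pebble Motion on Trees, which is Multi-Agent Path Finding on trees under the total distance objective, was recently shown to be NP-hard.
We give a deterministic polynomial-time algorithm that approximates the optimum within a factor of $O(\log(1+\min\{c,N\}))$, where $N$ is the number of pebbles and $c$ is the length of the longest corridor.
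The guarantee holds for every solvable instance on every tree, however crowded.
It covers labeled pebbles, any number of colors, and pebbles without a target.
For bounded corridor length the factor is constant, and we show that this case has no approximation scheme unless P${}={}$NP.

The algorithm rests on a structural result: up to the same factor, the optimum is the sum of two efficiently computable quantities.
One is the distance the pebbles must cover, and the other measures the room needed to let them pass each other.
The logarithm in this characterization is necessary.
The example that shows this needs $\Theta(n^2\log n)$ moves on $n$ vertices, as conjectured by Nakamigawa and Sakuma.
\end{abstract}

\section{Introduction}

In \emph{Pebble Motion on Trees} (PMT), $N$ pebbles stand on distinct vertices of an $n$-vertex tree.
A move slides one pebble to a neighboring unoccupied vertex, or \emph{blank}, and the task is to reach a target configuration in as few moves as possible.
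On a tree this is the same problem as \emph{Multi-Agent Path Finding} (MAPF) with the total distance objective.
The pebbles may be \emph{labeled}, or \emph{colored}, in which case a target accepts any pebble of its color.
One may also allow \emph{free} pebbles, which have no target and act as movable obstacles.

Solvability has long been known to be decidable in polynomial time~\cite{KMS,AMPP,GH}.
Finding a shortest solution was proved NP-hard only recently, by Geft~\cite{Geft} and independently by Koyfman et al.~\cite{Koyfman}.
Geft's reductions start from Stack Rearrangement~\cite{Han}.
They give hardness for labeled pebbles on subdivided stars of depth~3, and for two colors on subdivided stars.
His paper names approximation as a direction that these results should inform.
We take up that question: how close to the optimum can an efficient planner get?

Optimal solutions on trees can be computed efficiently when all pebbles have one color~\cite{CDP,Calvi}, when only one pebble has a target~\cite{PRST}, and when $N$ is a small parameter~\cite{Deligkas}.
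For general labeled instances, the known algorithms bound the length of the solution in terms of the size of the instance.
Ardizzoni et al.~\cite{Ardizzoni} use $O(Nnc+n^2)$ moves, where $c$ is the maximum corridor length, and Nakamigawa and Sakuma~\cite{NS} use $O(n^2\log n)$ moves.
Such bounds can exceed the optimum by a polynomial factor.
To our knowledge, no subpolynomial approximation ratio was known for PMT.

\subparagraph{Why distances do not suffice.}
In token swapping on trees, where neighbors may trade places, the sum of the start--target distances determines the optimum within a factor of two~\cite{Yamanaka}.
For pebbles this fails badly.
Exchanging two neighbors at the dead end of a full corridor of length $c$ takes $\Omega(c^2)$ moves, although the distances sum to~2.
The blanks needed to unload the corridor may have to come from far away, and one trip can serve many corridors.
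Moreover, a corridor between two junctions can be unloaded through either end.
An approximation algorithm must make these choices well, and it must avoid unloading a corridor again for each pebble that passes through it.

\subsection*{Our Results}

Throughout, let $\ell=\log_2(1+\min\{c,N\})$. All implied constants are absolute.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm that, given a PMT instance with any number of colors, either reports correctly that it is unsolvable or returns a solution with $O(\ell\cdot\OPT)$ moves.
The same holds if some pebbles are free.
\end{theorem}

In particular, the ratio is $O(\log n)$ on all trees.
\Cref{tab:comparison} places the result among earlier guarantees.

\begin{table}[!ht]
\centering
\caption{Representative guarantees for the number of moves on trees. Running times are polynomial unless stated.}
\label{tab:comparison}
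\begin{tabular}{lll}
\toprule
Work & Pebbles & Number of moves\\
\midrule
\cite{CDP,Calvi} & one color & $\OPT$\\
\cite{PRST} & one with a target, the rest free & $\OPT$\\
\cite{Deligkas} & labeled and free & $\OPT$, in time $f(N)\,n^{O(1)}$\\
\cite{Ardizzoni} & labeled & $O(Nnc+n^2)$\\
\cite{NS} & labeled & $O(n^2\log n)$\\
\midrule
\textbf{This work} & \textbf{labeled, colored, and free} & $O(\ell\cdot\OPT)$\\
\bottomrule
\end{tabular}
\end{table}

The algorithm comes with two further results.
\begin{itemize}
\item \textbf{A characterization of the optimum.}
Let $L$ be the usual distance lower bound.
We define a second lower bound, the \emph{width} $W$, and compute it exactly in polynomial time.
On every tree that is not a path, we prove
\[
\max\{L,W\}\le\OPT=O\bigl(\ell\,(L+W)\bigr).
\]
The factor $\ell$ cannot be improved in this statement (\Cref{thm:tight}).
The example also confirms the conjecture of~\cite{NS} that trees can require $\Theta(n^2\log n)$ moves.

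\item \textbf{Bounded corridors.}
For bounded $c$, \Cref{thm:main} gives a constant ratio.
Already for $c=3$, some constant ratio above~1 is NP-hard to achieve (\Cref{thm:apx}).
This is a short consequence of the reduction in~\cite{Geft}.
\end{itemize}

\bigskip
\noindent\textbf{Corridors as stacks with caches.}
The width records how much the number of pebbles on each side of each edge must vary (\Cref{sec:lower}).
It ignores how often these variations occur, so the main task is to show that few repetitions suffice.
We first reduce the instance to six bottom-up sequences of transpositions (\Cref{sec:sweeps}).
We then treat each corridor as a stack (\Cref{sec:corridor}) and keep the pebbles that will soon be needed in caches of doubling sizes near its top (\Cref{sec:execute}).
A cache that needs $i$ blanks handles $\Omega(i)$ pebbles at a time.
The travel of the $i$th blank therefore costs each pebble an $O(1/i)$ fraction of its own distance, and the total is a harmonic sum.

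Several ingredients have predecessors.
Exchanging two pebbles at a junction and undoing the preparation is standard~\cite{KMS,AMPP,LB}.
Our walls are a version, with capacities, of the isthmus obstruction of Kornhauser et al.~\cite{KMS}.
Buffers of doubling sizes go back to the tape simulation of Hennie and Stearns~\cite{HS}.
A local rearrangement in $O(k^2\log k)$ moves, as in \Cref{lem:focus}(a), also appears in~\cite{NS}; we prove the form we need.

\section{Problem Definitions and Notation}

Let $T$ be a tree with distance function $d$.
A \emph{configuration} places $N\ge1$ colored pebbles on distinct vertices.
In the labeled case all colors are different.
A \emph{motion} is a sequence of moves.
The reverse of a motion is again a motion.

\begin{definition}[Pebble Motion on Trees]
Given $T$ and configurations $S$ and $D$ with the same multiset of colors, find a shortest motion that turns $S$ into $D$, where pebbles of equal color are interchangeable.
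Its length is $\OPT$, and $\OPT=\infty$ if there is none.
\end{definition}

\subparagraph{Remark.}
The simultaneous moves of one MAPF step on a tree form disjoint chains, which can be performed one move at a time.
Hence the optimal total distance in MAPF equals $\OPT$.

\medskip
A \emph{junction} is a vertex of degree at least~3.
A \emph{corridor} is a maximal path whose inner vertices have degree~2.
The corridors partition the edges, and $c$ is the largest number of edges in a corridor.
For adjacent $u,v$, let $T_{uv}$ be the component of $T-uv$ that contains $v$.
For a configuration $X$, let $X_{uv}$ be the number of pebbles in $T_{uv}$, and let $X^\gamma_{uv}$ count those of color $\gamma$.
Define
\[
L=\sum_{\{u,v\}\in E(T)}\ \sum_\gamma\ |S^\gamma_{uv}-D^\gamma_{uv}|.
\]
For labeled pebbles this is the sum of the start--target distances.
A move changes $L$ by one, so $L\le\OPT$.

We use the following fact about uncolored motion~\cite[Lemma~2 and Theorem~14]{Calvi}.
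One can compute in polynomial time a motion that takes $S$ to the vertex set occupied by $D$ and crosses each edge $uv$ exactly $|S_{uv}-D_{uv}|$ times, all in one direction.
If $T$ is a path, the order of the pebbles never changes, so this motion solves every solvable instance optimally.
We therefore assume that $T$ has a junction.
Free pebbles are treated at the end of \Cref{sec:execute}.

\section{A computable lower bound}\label{sec:lower}

A \emph{capacity function} $h$ assigns an integer $h_{uv}\in\{0,\dots,N\}$ to each directed edge.
A configuration $X$ \emph{respects} $h$ if $X_{uv}\le h_{uv}$ for all $uv$.

Let $v$ be an end of a corridor $C$.
A pebble is \emph{beyond $v$} if it lies in $T_{vw}$ for a neighbor $w\notin C$ of $v$.
In a configuration that respects $h$, the number of such pebbles is at most
\begin{equation}\label{eq:alpha}
\alpha(C,v)=\min\Bigl\{\ \sum_{w\sim v,\ w\notin C}h_{vw},\ \ \min_{xy}h_{xy}\Bigr\},
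\end{equation}
where $xy$ ranges over the edges of $C$, directed toward $v$.

Let $C$ have ends $u$ and $v$.
An integer $\rho$ with $\alpha(C,u)\le\rho\le N-\alpha(C,v)$ is a \emph{wall} of $C$.
For $X$ respecting $h$, list the pebbles beyond $u$, then those on $C$ in order from $u$ to $v$, and then those beyond $v$.
The first $\rho$ pebbles form a set $F_\rho(X)$ that does not depend on the order within the first and last groups.

No move between configurations that respect $h$ changes $F_\rho$.
Indeed, pebbles on $C$ keep their places in the list.
A pebble that enters or leaves $C$ at $u$ has place at most $\alpha(C,u)$, and one that does so at $v$ has place greater than $N-\alpha(C,v)$.

\begin{definition}[Width]
A capacity function $h$ is \emph{valid} if
\begin{description}
\item[(V1)] $S$ and $D$ respect $h$;
\item[(V2)] $h_{uv}\le1+\sum_{w\sim v,\,w\ne u}h_{vw}$ for every directed edge $uv$;
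\item[(V3)] for every wall $\rho$ of every corridor, $F_\rho(S)$ and $F_\rho(D)$ have the same multiset of colors.
\end{description}
Its width is $\sum_{\{u,v\}\in E(T)}(h_{uv}+h_{vu}-N)$.
The \emph{width} $W$ of the instance is the least width of a valid $h$, or $\infty$ if there is none.
\end{definition}

\begin{theorem}\label{thm:lower}
We have $W\le\OPT$.
The value $W$, and a valid $h$ attaining it if $W<\infty$, can be computed in polynomial time.
\end{theorem}

\begin{proof}
Given a solution, let $h_{uv}$ be the largest value that $X_{uv}$ takes during it.
Then (V1) is clear, (V2) follows from a moment when this value is attained, and (V3) follows from the invariance of $F_\rho$.
The term $h_{uv}+h_{vu}-N$ is the difference between the largest and smallest values of $X_{uv}$.
It is therefore at most the number of moves across the edge.

To compute $W$, label each edge $uv$ with $h_{uv}$, $h_{vu}$, and a guess for $\alpha(C,z)$ at each end $z$ of its corridor $C$.
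There are $O(N^4)$ labels per edge.
Besides (V1) and (V2), require the following:
\begin{itemize}
\item the two edges at a vertex of degree~2 carry the same guesses;
\item each guess is at least the number of pebbles beyond $z$ in $S$ and in $D$, and at most each term in~\eqref{eq:alpha};
\item (V3) holds for the walls defined by the guesses.
\end{itemize}
Smaller guesses only add walls, so every such labeling gives a valid $h$.
Every valid $h$ arises by guessing exactly.

Once $H_v=\sum_{w\sim v}h_{vw}$ is fixed, each constraint involving a sum at $v$ depends on the label of one edge, because $\sum_{w\ne u}h_{vw}=H_v-h_{vu}$.
Root the tree and compute, for each edge and label, the least width of a consistent labeling below it.
At a vertex $v$, try all $H_v\le nN$ and add the children one at a time while recording the partial sum.
\end{proof}

\section{Reduction to sweeps}\label{sec:sweeps}

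Assume $W<\infty$ and root $T$ at a junction $r$.
Let $T_x$ be the subtree rooted at $x$.
Each corridor $C$ has a top end $J_C$, which is a junction, and a bottom end $u_C$.
Let $B_C$ be the subtree rooted at the child of $J_C$ on $C$.

When $S$ and $D$ occupy the same vertices, we call these vertices \emph{slots}.
Put $\beta(x)=0$ for a slot and $\beta(x)=1$ otherwise.
The \emph{slots of $C$} are those on $C-J_C$, written $x_1,x_2,\dots$ from the top, and for these we put $J(x_i)=J_C$.
A motion \emph{realizes} a permutation $\pi$ of the slots if it takes the pebble on each slot $x$ to $\pi(x)$.
Let $\|\pi\|=\sum_xd(x,\pi(x))$.

Since motions are reversible, we may simplify the instance by applying moves to either configuration.
The next lemma arranges that every corridor can be unloaded through its top end as far as necessary.
In it, $s(C)$ counts blanks that can be brought to $J_C$ from outside $B_C$.

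\begin{lemma}\label{lem:normal}
In polynomial time and with $O(W)$ moves, we can make $S$ and $D$ occupy the same vertices and obtain the following.
\begin{description}
\item[(N1)] There are integers $\out(x)\ge0$ with $\out(r)=0$ and $\sum_x\out(x)\le W$, and a set $R(y)$ for each child $y$ of a junction.
If $R(y)$ is nonempty, it is a connected blank subset of $T_y$ containing $y$, and the parent of $y$ is blank.
Every $x$ with parent $p$ satisfies
\[
\out(x)\le s(x):=\beta(p)+\out(p)+\sum_{y\text{ sibling of }x}|R(y)|.
\]
We write $s(C)$ for the value of $s$ at the root of $B_C$.

\item[(N2)] The first $a_C$ slots of each corridor $C$ are marked \emph{active}.
They are consecutive vertices, and $s(C)\ge a_C+1$ if $a_C\ge1$.
The sum of $d(x,J(x))$ over all active slots is at most $W$.

\item[(N3)] Each corridor is marked \emph{open} or \emph{closed}.
If $C$ is open, all its slots are active, and either $s(C)\ge a_C+2$ or $C$ is \emph{vacant}, meaning that all its vertices and some child of $u_C$ are blank.

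\item[(N4)] A permutation $\pi$ with $\|\pi\|=O(L+W)$ turns $S$ into $D$, where $L$ refers to the original instance.
It is \emph{admissible}: it moves only active slots, and for each closed $C$ it preserves the set of slots strictly below $u_C$.
\end{description}
\end{lemma}

\begin{proof}
Take a valid $h$ of width $W$.
Moves that respect $h$ keep it valid.
First apply the uncolored motion to $S$.
It changes each $S_{uv}$ monotonically to $D_{uv}$, so it respects $h$ and has at most $W$ moves.
From now on every move is applied to both configurations.

\smallskip\noindent\textbf{Sinking.}
For $x$ with parent $p$, let $\inn(x)=h_{px}-S_{px}$ and $\out(x)=h_{xp}-S_{xp}$.
These are the net numbers of pebbles that may still enter and leave $T_x$, and together they sum to $W$ over all $x$.
With $\out(r)=0$, condition (V2) reads
\begin{equation}\label{eq:flow}
\inn(x)\le\beta(x)+\sum_{y\text{ child of }x}\inn(y),\qquad
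\out(x)\le\beta(p)+\out(p)+\sum_{y\text{ sibling of }x}\inn(y).
\end{equation}
While some blank $x$ has $\inn(x)>0$ and an occupied parent, move the parent's pebble to $x$.
This respects $h$ and stops after at most $W$ steps.

Afterwards, $\inn(x)>0$ implies that $x$ and its parent are blank.
To see this, use induction from the leaves.
If $x$ were occupied, \eqref{eq:flow} would give a child $y$ with $\inn(y)>0$, whose parent $x$ is blank by induction.
So $x$ is blank, and its parent is blank because the process has stopped.

Let $R(y)$ consist of the vertices $z\in T_y$ such that $\inn$ is positive on the whole path from $y$ to $z$.
By \eqref{eq:flow} and induction, $|R(y)|\ge\inn(y)$.
This gives (N1).

\smallskip\noindent\textbf{Walls.}
Let $C$ have $m$ slots, let $B_C$ contain $\nu$ pebbles, and put $q=\alpha(C,J_C)-(N-\nu)$.
The terms of~\eqref{eq:alpha} give
\begin{equation}\label{eq:q}
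q\le s(C)-1,\qquad q\le\out(z)+|\{i:x_i\text{ is strictly above }z\}|\quad\text{for }z\in C-J_C.
\end{equation}
Mark $x_i$ active if $i\le q$.
By~\eqref{eq:q}, at most $\out(z)$ active slots of $C$ lie at or below $z$.
Summing over $z$ gives the distance bound in (N2).

Call $C$ \emph{exceptional} if $\inn$ is positive on all of $C-J_C$ and on some child of $u_C$.
An exceptional corridor is vacant.
Mark $C$ open if it is exceptional or $q>m$, and closed otherwise.
The bounds on $s(C)$ in (N2) and (N3) follow from~\eqref{eq:q}.

If $C$ is not exceptional, then $\alpha(C,u_C)\le\nu-m$.
For $m\ge1$ this holds because $\inn$ vanishes on the children of $x_m$, and for $m=0$ it holds by the definition of exceptional.
Hence $\nu-i$ is a wall, counted from $u_C$, whenever $\max\{q,0\}\le i\le m$.
Call a vertex set \emph{balanced} if $S$ and $D$ have the same multiset of colors on it.
By (V3), $B_C\setminus\{x_1,\dots,x_i\}$ is balanced for these $i$.
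This has three consequences.
\begin{itemize}
\item An inactive slot $x_i$ has the same color in $S$ and $D$, by comparing $i-1$ and $i$.
\item If $C$ is closed, the set of vertices strictly below $u_C$ is balanced, by taking $i=m$.
\item If $r$ is occupied, it has the same color in $S$ and $D$. Indeed, every corridor at $r$ then has $s(C)=0$ and is not exceptional, so $B_C$ is balanced.
\end{itemize}

\noindent\textbf{Packing.}
In each corridor, slide the active pebbles up until they are consecutive, leaving the one on $x_1$ in place.
At most $\out(z)$ of them cross the edge above $z$; decrease $\out(z)$ by the number that do.
If $x$ has a parent of degree~2, then $\out(x)$ and $s(x)$ decrease equally.
At a junction, $\beta+\out$ is unchanged, so every $s(C)$ is unchanged.
The sets $R(y)$ at children of junctions stay blank, since they contain no vertex below the first slot of its corridor.
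For the same reason, exceptional corridors stay vacant.
No pebble changes its corridor or its order in it.
Thus (N1)--(N3) and the three consequences hold.

\smallskip\noindent\textbf{The permutation.}
Let $\pi$ fix the slots on which $S$ and $D$ agree.
For each color, match its remaining slots in $S$ to its remaining slots in $D$, working from the leaves up.
At a vertex $z$, first match as many as possible strictly below $z$, and then as many as possible in $T_z$.
The number of pairs crossing an edge equals that edge's contribution to the distance bound of the current instance.
We have made $O(W)$ moves, so $\|\pi\|\le L+O(W)$.
If the set strictly below $z$ is balanced, it is matched within itself.
Hence $\pi$ is admissible.
\end{proof}

An active slot $x$ is \emph{linked} to a junction $\mu$ if $\mu$ is a proper ancestor of $x$ and all corridors on the path from $J(x)$ to $\mu$ are open.
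A \emph{meeting} $(x,y,\mu)$ consists of two distinct slots linked to $\mu$.
Its \emph{weight} is $d(x,\mu)+d(y,\mu)$.

Fix a postorder of $T$.
A \emph{sweep} is a sequence of meetings sorted by the postorder of their junctions.
It stands for the permutation that applies the transpositions $(x\ y)$ in this order, and its weight is the total weight of its meetings.
The \emph{class} of the slot $x_i$ of a corridor is $i\bmod3$.
A sweep \emph{avoids} a class if none of its meetings uses a slot of that class.

\begin{lemma}\label{lem:sweeps}
An admissible $\pi$ can be written in polynomial time as a product of six sweeps or inverses of sweeps, each of which avoids some class and has weight $O(\|\pi\|+W)$.
\end{lemma}

\begin{proof}
Obtain $\pi_0$ by deleting the slots of class~0 from the cycles of $\pi$, and write $\pi=\pi_0\pi'$.
Each nontrivial cycle of $\pi'$ is either a cycle of $\pi$ within class~0, or a slot of another class followed by its run of class-0 successors.
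Such a cycle misses class~1 or class~2.
Hence $\pi=\pi_0\pi_1\pi_2$, where $\pi_j$ fixes class $j$ pointwise.
Each $\pi_j$ is admissible, and $\|\pi_j\|\le2\|\pi\|$ by the triangle inequality.

Let $\sigma$ be one of the three factors.
Label each arc $x\to\sigma(x)$ of a nontrivial cycle with the lowest junction that is a proper ancestor of both ends.
This is their lowest common ancestor $z$, unless $z$ is one of the ends, in which case it is $J(z)$.
By (N2), the distances from the ends of all arcs to their labels sum to at most $\|\sigma\|+4W$.

Contract the arcs in postorder of their labels.
Represent each contracted segment by one of its slots of least depth, and maintain the permutation $\sigma'$ that takes each representative to that of the next segment.
Suppose that an arc labeled $\mu$ joins distinct segments with representatives $x'$ and $y'=\sigma'(x')$.
For $\tau=(x'\ y')$, the product $\sigma'\tau$ deletes $y'$ from its cycle, while $\tau\sigma'$ deletes $x'$.
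Choose the product that deletes a deeper one, and record $(x',y',\mu)$.

Both segments lie strictly below $\mu$.
Indeed, if a previously contracted arc has one end strictly below $\mu$, its label is comparable with $\mu$ and not later in postorder, so its other end is also strictly below $\mu$.
Both representatives are linked to $\mu$, since a closed corridor $C$ in between would confine the whole cycle strictly below $u_C$, contrary to the choice of $\mu$.
So $(x',y',\mu)$ is a meeting.
Its weight is at most the sum of the distances from the ends of the arc to $\mu$.

In the end $\sigma'$ is the identity.
Thus $\sigma$ is the sweep of the right multiplications, followed by the inverse of the sweep of the left multiplications.
\end{proof}

\section{Rearranging a corridor}\label{sec:corridor}

A \emph{pocket} for a corridor $C$ is a connected blank set that contains $J_C$ and is disjoint from $B_C$.
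When we exchange or permute pebbles, all other pebbles end where they began.

\begin{lemma}\label{lem:swap}
\begin{description}
\item[(a)] Let two pebbles be joined by a path $P$ with blank interior.
Suppose that some inner vertex $z$ of $P$ is a junction that has, for each of the two pebbles, a blank neighbor not in the direction of that pebble.
Then the pebbles can be exchanged in $O(|P|)$ moves.
\item[(b)] If $C$ has a pocket of three vertices, the first two pebbles on a downward path from $J_C$ into $B_C$ can be exchanged in $O(d(J_C,y))$ moves, where $y$ is the position of the second.
\end{description}
\end{lemma}

\begin{proof}
For (a), suppose first that $z$ has a blank neighbor off $P$.
Park one pebble there while the other passes.
Otherwise both neighbors of $z$ on $P$ are blank, and a third neighbor holds a pebble.
By the first case, that pebble can be exchanged with the one at either end of $P$.
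Three such exchanges transpose the ends.

For (b), move the first pebble to a leaf of the pocket other than $J_C$, apply (a) at $J_C$, and reverse the first step.
\end{proof}

Fix $e\in\{1,2\}$.
We say that $k$ pebbles are \emph{in focus} if they occupy the $k$ vertices of $C$ directly below $J_C$ and there is a pocket of $k+e$ vertices.
A pebble is \emph{presented} if it is the only pebble on $C$ and there is a pocket of three vertices.

\begin{lemma}\label{lem:focus}
Let $k$ pebbles be in focus.
\begin{description}
\item[(a)] They can be permuted arbitrarily in $O(k^2\log(k+1))$ moves.
\item[(b)] Suppose that $e=2$ and that $C$ holds no other pebble.
Given a list of distinct pebbles in focus, $O(k^2\log(k+1))$ moves suffice to present them in turn and then restore the configuration.
If a presented pebble is replaced, its replacement ends in its place.
At each presentation, the blank set arises from the initial one by moving blanks toward $u_C$.
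\end{description}
\end{lemma}

\begin{proof}
Any consecutive subset of the pebbles can be brought into focus in $O(k^2)$ moves.
Move the pebbles above it, one at a time, to a leaf of the remaining pocket other than $J_C$, and then slide the subset up.
All these moves take blanks toward $u_C$.
We do this before each recursive call below and reverse it afterwards.

For (a), consider first the reversal of the $k$ pebbles.
Reverse each half recursively and then exchange the halves as blocks.
To exchange adjacent blocks $A_1A_2$ and $B_1B_2$, each split into halves, recursively exchange $A_2$ with $B_1$, then $A_1$ with $B_1$, then $A_2$ with $B_2$, and finally $A_1$ with $B_2$.
Single pebbles are exchanged by \Cref{lem:swap}(b).
For blocks of at most $j$ pebbles the cost satisfies $f(j)\le4f(\lceil j/2\rceil)+O(j^2)$.
So the reversal takes $O(k^2\log(k+1))$ moves.

This procedure is a fixed sequence of adjacent transpositions in which each pair of pebbles crosses once.
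Replace each transposition by a comparator.
A network of adjacent comparators that sorts the reversed sequence sorts every sequence (Floyd; see~\cite[Section~5.3.4]{Knuth}).
Hence any permutation is obtained by skipping some of the exchanges.

For (b), the case $k=1$ is immediate.
Otherwise, use (a) to place the first half of the list among the lowest $\lceil k/2\rceil$ pebbles, recurse on these, and undo the permutation.
Do the same for the second half.
The cost satisfies $g(k)\le2g(\lceil k/2\rceil)+O(k^2\log k)$, as required.
The permutations do not change the blank set, which gives the last assertion.
\end{proof}

\section{Executing a sweep}\label{sec:execute}

\begin{theorem}\label{thm:sweep}
In the setting of \Cref{lem:normal}, a sweep of weight $\omega$ that avoids a class can be realized with $O(\ell\,(\omega+W))$ moves, computed in polynomial time.
\end{theorem}

\begin{proof}
Call the pebbles that start on slots of meetings \emph{items}, and name each item after its starting slot, its \emph{home}.
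All other pebbles are \emph{filler}, and an item counts as filler after its last meeting.

We construct a motion $M_0$ that permutes the slots.
For each meeting $(x,y,\mu)$, in order, we choose a moment of $M_0$ and a motion that exchanges the pebbles on the positions that $x$ and $y$ then have in $M_0$.
Inserting these exchanges gives a motion $M$.
Then $M$, followed by the reverse of $M_0$, realizes the sweep.
In particular, $M_0$ may leave the filler in any order.

\medskip\noindent\textbf{Caches.}
For each corridor $C$ and each power of two $k\ge1$ with $12k<a_C$, create a \emph{cache of size $k$}.
Its \emph{cells} are the $2k$ slots of the avoided class among $x_{6k+1},\dots,x_{12k}$.
Homes and caches are called \emph{stations}, and they form a forest.
\begin{itemize}
\item The parent of a home $x_i$ with $i>12$ is the largest cache of its corridor with $12k<i$.
\item The parent of a cache of size $k>1$ is the cache of size $k/2$ in its corridor.
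\item The other stations lie within $x_1,\dots,x_{12}$ and are called \emph{shallow}.
The parent of such a station is the largest cache in the nearest corridor above it that has a cache, if there is one.
\end{itemize}
If a station and its parent of size $k$ share a corridor, both lie within the first $\min\{24k,a_C\}$ slots.

An item stays on the chain of stations that starts at its home.
It passes between a station and its parent by a \emph{transfer}, which exchanges it with filler.
For a meeting at $\mu$, the \emph{meeting station} of an item is the last station on its chain that lies strictly below $\mu$.
This station is shallow.

\medskip\noindent\textbf{Schedule.}
The schedule has one \emph{phase} for each junction $w$, in postorder.
Phase $w$ starts with an \emph{initial refresh} of each cache in a corridor with top $w$, larger caches first.
The meetings at $w$ follow.

We now fill in the refreshes, treating parents before children.
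The \emph{events} of a cache $Z$ of size $k$ are the transfers between $Z$ and its parent, and the meetings for which $Z$ is a meeting station.
When we treat $Z$ they are all scheduled, and they all follow its initial refresh.
Split them into \emph{batches} of $k$ consecutive events, where only the \emph{first} batch may be shorter.
The initial refresh serves the first batch.
Immediately before the first event of each later batch, insert another refresh.
A refresh does the following.
\begin{enumerate}
\item It transfers one station down each item in $Z$ that does not occur in the batch.
\item It transfers into $Z$ each item that occurs in the batch and is currently below $Z$.
\end{enumerate}
A transfer between $Z$ and a child cache becomes an event of that child.

During a batch, every item in $Z$ occurs in the batch, so $2k$ cells suffice.
An item needed by an upward transfer from $Z$, or by a meeting at $Z$, is not above $Z$ at that time.
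For a meeting this holds because the parent of $Z$ has not yet been refreshed.
The item is not below $Z$ either, by step~2 and because items move below $Z$ only in refreshes of $Z$.
So the schedule is consistent.

An item brought up into $Z$ stays there until its first event in the batch, which is a meeting or another upward transfer.
Thus, once an item moves up, it does not move down before its next meeting.
We conclude:
\begin{description}
\item[($*$)] Every transfer of an item is followed by a meeting of that item.
Before its first meeting, and between consecutive ones, the item passes between any station and its parent at most twice.
\end{description}
The junction of this later meeting is the current phase junction $w$ or an ancestor of $w$, since both are ancestors of the home and the phases follow a postorder.
In particular, the corridors above the item's own corridor and below $w$ are open.

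\medskip\noindent\textbf{The tour.}
Traverse $T$ depth-first, and run phase $w$ after returning from all children of $w$.
At a vertex $x$ we maintain a connected blank set $\Gamma(x)$ of $\beta(x)+\out(x)$ vertices, which contains $x$ if it is nonempty.
It contains no vertex strictly below $x$, and strictly below $x$ exactly the slots are occupied.
At the root, $\Gamma(r)$ is $\{r\}$ or empty.

To go from $p$ to a child $x$, join $\Gamma(p)$ with the sets $R(y)$ of the siblings of $x$.
By (N1), this union has a connected subset $Q$ of $\out(x)$ vertices that contains $p$ if it is nonempty.
If $x$ is blank, put $\Gamma(x)=Q+x$.
If $x$ is occupied and $Q$ is nonempty, move its pebble to a vertex $z\in Q$ farthest from $p$ and put $\Gamma(x)=Q-z+x$.
Otherwise put $\Gamma(x)=\emptyset$.
Reverse these moves when returning to $p$.
The whole tour takes at most $2W$ moves.

\medskip\noindent\textbf{Visits and descents.}
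A \emph{visit} to $C$ with \emph{demand} $\kappa\le s(C)$ takes the $\kappa$ blanks outside $B_C$ that are nearest to $J_C$.
It moves them toward $J_C$, nearest first, until they form a pocket.
It then slides an initial segment of the active pebbles into focus, applies \Cref{lem:focus}, and reverses the sliding and the gathering.
A visit that permutes $j\le a_C$ pebbles has demand $j+1$.
A visit that presents pebbles of an open corridor has demand $a_C+2$.
Both demands are allowed by (N2) and (N3).

Let $y$ be a slot of a shallow station.
Let $C_1,\dots,C_t$ be the successive corridors that have slots on a downward path ending at $y$, and suppose that $C_1,\dots,C_{t-1}$ are open and have no cache.
A \emph{descent} exchanges the first pebble of $C_1$ with the pebble on $y$.
If $t=1$, it is one visit that permutes at most 12 pebbles.
Otherwise it visits $C_1$, presents the first pebble, and performs this step:
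\begin{description}
\item[($\dagger$)] Exchange the presented pebble with the pebble on the next slot $z$ toward $y$, using \Cref{lem:swap}(b).
If $z\ne y$, exchange the pebbles on $z$ and $y$ by a descent, and repeat the first exchange.
\end{description}
An \emph{idle descent} makes the same nested visits to $C_1,\dots,C_{t-1}$ but exchanges nothing.

\medskip\noindent\textbf{Refreshes.}
A refresh of a cache of size $k$ has at most $4k$ transfers.
Within each of its two steps, we order those inside the corridor first.
If the corridor has a larger cache, all transfers are inside it, and they are interrupted at most twice by refreshes of the cache of size $2k$.
Each uninterrupted group is done by one permuting visit, and the interrupting refreshes take place between these visits.

For the largest cache, each step uses one permuting visit for the transfers inside the corridor.
If the step has transfers to or from lower corridors, it uses one further visit, which presents the pebbles in the relevant cells in turn and applies ($\dagger$) to each.
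So every refresh makes $O(1)$ visits to its own corridor.
A non-initial refresh of a cache of size~1 is performed at the bottom of an idle descent, just before the exchange for the event that follows it.

\medskip\noindent\textbf{Meetings.}
Consider a meeting $(x,y,w)$, after any refreshes that are due.
The two items are in their meeting stations, at slots $p_x$ and $p_y$.
Let $t_x$ and $t_y$ be the first slots strictly below $w$ on the paths to them.
Descents realize $(t_x\ p_x)$ and $(t_y\ p_y)$.
If $t_x=t_y$, at most three descents give $(p_x\ p_y)$.
Otherwise it suffices to realize $(t_x\ t_y)$ and conjugate it by the two descents.

Let $C_x$ and $C_y$ be the corridors that leave $w$ toward $t_x$ and $t_y$.
By (N2) and (N3), each is vacant or has $s\ge2$.
If $s(C_x)\ge2$, then $\Gamma(w)$ and the sets $R$ at the other children of $w$ form a pocket for $C_x$ with at least two vertices, and likewise for $C_y$.
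In all cases $w$ is blank, and so is the interior of the path from $t_x$ to $t_y$.
Now \Cref{lem:swap}(a) applies.
\begin{itemize}
\item If $C_x=C_y$, use the lowest common ancestor of $t_x$ and $t_y$, whose parent is blank.
\item If $C_x\ne C_y$ and one of them is vacant, use its bottom end, which has two blank neighbors.
\item Otherwise use $w$, where the two pockets supply the required neighbors.
\end{itemize}
These applications of \Cref{lem:swap}(a) take $O(\omega)$ moves in total.

\medskip\noindent\textbf{Supply of blanks.}
For $i\ge1$, call $C'$ an \emph{$i$-corridor} if $a_{C'}\ge1$ and $a_{C'}+2\ge i$.
Consider a visit to $C$ during phase $w$.
Let $A_i$ be the top of the lowest $i$-corridor on the path from $J_C$ to $w$, or $A_i=w$ if there is none.

\begin{claim}\label{cl:supply}
When the visit starts, for every $i\le s(C)$ there are at least $i$ blanks outside $B_C$ within distance $d(J_C,A_i)+i$ of $J_C$.
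\end{claim}

\begin{claimproof}
By construction, the unfinished visits are one to each corridor $C'$ with slots on the path from $w$ to $J_C$, with demand $a_{C'}+2$.
Completed exchanges and permutations do not change the blank set.
The gathering, sliding, and focusing in the unfinished visits move blanks toward $J_C$ and never into $B_C$.
So it suffices to find the blanks in the state before these visits, or just after one of them gathered its pocket.

If there is an $i$-corridor on the path, use its pocket.
Otherwise consider the state before these visits.
Take $\Gamma(w)$, the blanks on the path from $w$ to $J_C$, and the sets $R(y)$ that hang off this path outside $B_C$.
Applying $\out(x)\le s(x)$ along the path shows that these sets contain at least $s(C)$ blanks.
Each of these blanks is on the path or is joined to it through others, so $i$ of them lie within distance $i$ of the path.
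\end{claimproof}

\medskip\noindent\textbf{Cost.}
Give a visit \emph{size} $k$ if a refresh of a cache of size $k$ makes it to its own corridor, and size~1 if it is part of a descent.
A visit of size $k$ has demand $\kappa\le\min\{24k,a_C\}+2$, and $a_C\le\min\{c,N\}$.
Apart from nested visits and the exchanges in ($\dagger$), \Cref{lem:focus} and Claim~\ref{cl:supply} bound its number of moves by
\begin{equation}\label{eq:visit}
O\Bigl(k^2\ell+k\,d(J_C,x_1)+\sum_{i\le\kappa}d(J_C,A_i)\Bigr).
\end{equation}
For the visits of an initial refresh to its own corridor we have $J_C=w$, so the last sum vanishes.
Summed over the caches of $C$, the first two terms give $O(\ell\sum_{i\le a_C}d(J_C,x_i))$.
By (N2), these visits cost $O(\ell W)$ in total.

We charge everything else to \emph{uses}, where a use $(x,\mu)$ is an occurrence of an item $x$ in a meeting at $\mu$.
A transfer belongs to the next use of its item.
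A meeting event of a cache belongs to the use of an item that has this cache as its meeting station.
A descent is charged to the use for which it is made.
The visits of a non-initial refresh to its own corridor are shared equally among the $k$ events of the following batch, which is full.

Fix a use $(x,\mu)$, and let $P$ be the path from the home $x$ to $\mu$.
Every visit charged to it is made to a corridor along $P$, in a phase whose junction lies on $P$.
Let $d_C$ be the number of edges of $C$ on $P$.
By ($*$), for each such $C$ and each size $k$, the use pays for an $O(1/k)$ fraction of a visit.
Only powers of two with $k\le\min\{d_C,a_C\}$ occur, and $d(J_C,x_1)\le d_C$.
The first two terms of~\eqref{eq:visit} therefore contribute
\[
\sum_C\sum_kO(k\ell+d_C)=O(\ell\,d(x,\mu)).
\]
The exchanges in ($\dagger$) contribute $O(d(x,\mu))$.
There are $O(1)$ of them per corridor with slots, and the paths from $J_C$ to the next slot below $C$ cover each edge of $P$ at most twice.

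For the last term of~\eqref{eq:visit}, fix $i$.
A visit with $\kappa\ge i$ is made to an $i$-corridor and has size $k=\Omega(i)$.
Summing over powers of two, the use pays for an $O(1/i)$ fraction of such a visit per $i$-corridor.
The vertex $A_i$ is no higher than the top of the next $i$-corridor along $P$, or than $\mu$ if there is none.
So these terms contribute $O(d(x,\mu)/i)$.
Summing over $i\le\min\{c,N\}+2$ gives $O(\ell\,d(x,\mu))$.

The distances $d(x,\mu)$ of all uses sum to $\omega$, which proves the bound on the number of moves.
By ($*$) the schedule has polynomial size, and every step of the construction is explicit.
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
Compute $W$ by \Cref{thm:lower}.
If $W=\infty$, the instance is unsolvable.
Otherwise apply \Cref{lem:normal,lem:sweeps} and realize the six factors by \Cref{thm:sweep}, reversing the motion for an inverse.
Precede this by the moves applied to $S$, and follow it by the reverse of the moves applied to $D$.
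The solution has $O(\ell(L+W))$ moves, and $L+W\le2\,\OPT$.

If there are free pebbles, give them a new color.
It suffices to choose their targets so as to minimize $L+W$, since this minimum is at most $2\,\OPT$.
Extend the edge labels in the proof of \Cref{thm:lower} by the numbers $D_{uv}$ and $D_{vu}=N-D_{uv}$.
They describe an allowed target configuration exactly when, at each vertex $v$, the number $N-\sum_{w\sim v}D_{vw}$ is 0 or~1, and is~1 if $v$ is a prescribed target.

The number $D_{uv}$ determines the multiset of colors of $D$ in $T_{uv}$, and hence the contribution of the edge to $L$.
Each set $F_\rho(D)$ is the content of one side of an edge of the corridor, possibly with an end of the corridor added or removed.
So (V3) can be checked locally: whenever the size $\rho$ of such a set is a wall for the guesses, compare its colors with those of $F_\rho(S)$.
The dynamic program now records two partial sums at each vertex and remains polynomial.
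It also applies when $T$ is a path, where (V3) forces equal color sequences and the uncolored motion has at most $L$ moves.
\end{proof}

\section{Limits of approximation}

We first show that $L+W$ cannot certify a better ratio.
The proof uses a counting argument in the style of Hong and Kung~\cite{HK}.

\begin{theorem}\label{thm:tight}
For every $N\ge2$ there is a labeled instance on a subdivided star with $n=2N+2$ and $c=N$ such that $L+W=O(N^2)$ and $\OPT=\Theta(N^2\log N)$.
\end{theorem}

\begin{proof}
Attach to a junction $J$ two paths of $N$ vertices and one leaf.
The pebbles fill one path and must reverse their order.
\Cref{lem:focus}(a) gives a solution with $O(N^2\log N)$ moves.
Every edge contributes at most $N$ to each of $L$ and $W$.

Project the extra leaf onto $J$, so that all pebbles lie on one line.
Two pebbles can change their order only by having the same projection at some moment, with one on $J$ and the other on the leaf.
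Hence, for each $j\ge1$, every pair of pebbles is at some moment inside the ball of radius $j$ around $J$.
For $j\le N/2$, this ball has $2j+2$ vertices and initially holds $j$ pebbles.
A move into it creates at most $2j+1$ new pairs inside it.
So there are at least $\bigl(\binom N2-\binom j2\bigr)/(2j+1)$ such moves.
They are distinct for distinct $j$, and their sum is $\Omega(N^2\log N)$.
\end{proof}

This proves Conjecture~1 of~\cite{NS}, so the $O(n^2\log n)$ worst-case bound given there is tight.

\begin{theorem}\label{thm:apx}
There is an $\varepsilon>0$ such that approximating labeled PMT within $1+\varepsilon$ is NP-hard, even on subdivided stars of depth~3.
\end{theorem}

\begin{proof}
Geft~\cite{Geft} maps a digraph $G$ with in-degrees and out-degrees at most~2 to a labeled instance on such a star.
The instance has $L=O(|V(G)|+|E(G)|)$ and $\OPT=L+2\,\mathrm{fas}(G)$, where $\mathrm{fas}$ is the minimum size of a feedback arc set.

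We combine this with Karp's reduction from vertex cover~\cite{Karp}.
Given a cubic graph $H$, create a \emph{central arc} $v^-\to v^+$ for each vertex $v$, and arcs $u^+\to v^-$ and $v^+\to u^-$ for each edge $uv$.
To reduce the degrees, route two of the arcs entering each $v^-$ through a new vertex, and do the same for the arcs leaving each $v^+$.
For every arc, some central arc lies on all cycles through it.
A set of central arcs meets all cycles exactly when it corresponds to a vertex cover.
Hence $\OPT=L+2\,\mathrm{vc}(H)$, where $\mathrm{vc}(H)\ge|V(H)|/2$ is the vertex cover number and $L=O(|V(H)|)$.
A ratio of $1+\varepsilon$ for PMT thus estimates $\mathrm{vc}(H)$ within $1+O(\varepsilon)$.
For small $\varepsilon$ this is NP-hard, since vertex cover is APX-hard on cubic graphs~\cite{AK}.
\end{proof}

\section{Conclusion}

Up to a logarithmic factor, the cost of pebble motion on a tree is determined by the distance the pebbles must travel and the room they need to pass each other.
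Both quantities can be computed exactly, and a matching solution can be built in polynomial time.
For bounded corridor length this gives a constant ratio, which cannot be made arbitrarily close to~1 unless P${}={}$NP.

We leave open whether a constant ratio is possible on all trees.
By \Cref{thm:tight}, this would require a lower bound that accounts for the cost of overtaking at junctions with small side branches.
Our results also do not address makespan or flowtime.
Under those objectives a blank can cross a whole line of agents in one time step, and it is not clear what should replace the width.

\end{document}
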